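\documentclass[10pt]{amsart}
\usepackage[text={420pt,660pt},centering]{geometry}
\usepackage{amssymb,mathtools}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{proposition}{Proposition}[section]
\newtheorem{theorem}[proposition]{Theorem}
\newtheorem{lemma}[proposition]{Lemma}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\bE}{\mathbf E}
\newcommand{\bP}{\mathbf P}
\newcommand{\bh}{\mathbf h}
\newcommand{\B}{\mathsf B}
\newcommand{\cQ}{\mathcal Q}
\newcommand{\cP}{\mathcal P}
\newcommand{\cH}{\mathcal H}
\newcommand{\cG}{\mathcal G}
\newcommand{\cR}{\mathfrak R}
\newcommand{\ov}{\mathsf R}
\newcommand{\F}{\overline F}
\newcommand{\T}{\intercal}
\newcommand{\dd}{\,\mathrm d}
\newcommand{\1}{\mathbf 1}
\newcommand{\Qs}{\mathcal Q_{\mathrm{step}}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\supp}{supp}
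\DeclareMathOperator{\Ent}{Ent}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\inte}{int}

\begin{document}
\title[A short proof for non-convex vector spin glasses]{A short proof of the free energy formula for non-convex vector spin glasses}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Chen, Ho and Issa computed the limit free energy, with self-overlap correction, of mean-field vector spin glasses with bounded i.i.d.\ spins and a possibly non-convex covariance function. It is the minimum, over spin distributions, of a relative entropy plus the solution of a Hamilton--Jacobi equation. We give a shorter proof of their theorem in the same generality. The proof uses cascades of finite depth and no stochastic calculus. Its main point is that the conditional mean of the overlap can be controlled through observables that are linear in the Gaussian field.
\end{abstract}
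\maketitle

\section{Introduction}

\subsection*{The model}
Let $\B$ be the closed unit ball of $\R^D$ and let $\mu$ belong to $\cP(\B)$, the set of probability measures on $\B$. A configuration $\sigma\in\B^N$ is a $D\times N$ matrix with columns $\sigma_{\cdot,i}\in\B$. We use the Frobenius product $a\cdot b=\tr(ab^\T)$ and its norm $|a|$, and we write $\ov_N(\sigma,\tau):=N^{-1}\sigma\tau^\T$ for the overlap. Let $\xi:\R^{D\times D}\to\R$ be given by an everywhere absolutely convergent power series with $\xi(0)=0$. We assume that for each $N$ there is a centered Gaussian process $H_N$ on $\R^{D\times N}$ with
\[
 \E H_N(\sigma)H_N(\tau)=N\xi\bigl(\ov_N(\sigma,\tau)\bigr).
\]
The function $\xi$ need not be convex. For $t\in\R_+:=[0,\infty)$, the quantity of interest is
\begin{equation}\label{eq:F0}
 \F_{N,\mu^{\otimes N}}(t,0):=-\frac1N\E\log\int\exp\Bigl(\sqrt{2t}\,H_N(\sigma)-tN\xi\bigl(\ov_N(\sigma,\sigma)\bigr)\Bigr)\mu^{\otimes N}(\mathrm d\sigma).
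\end{equation}

\subsection*{The main result}
Let $S^D$ denote the symmetric $D\times D$ matrices, ordered by the cone $S^D_+$ of positive semidefinite ones. For $r\in[1,\infty]$, let $\cQ_r$ consist of the right-continuous nondecreasing paths $q:[0,1)\to S^D_+$ that lie in $L^r$. Section~\ref{sec:enriched} recalls the enriched free energy $\F_{N,\lambda}(t,q)$, which extends \eqref{eq:F0} to nonzero paths and to other reference measures $\lambda$. For $\nu\in\cP(\B)$, put
\begin{equation}\label{eq:phi}
 \psi_{\nu,h}(q):=\F_{1,e^h\nu}(0,q),\qquad
 \varphi^\nu(q):=\sup_h\Bigl\{\psi_{\nu,h}(q)+\int h\dd\nu\Bigr\},
\end{equation}
where $h$ ranges over bounded Borel functions. Let $f^\nu:\R_+\times\cQ_2\to\R$ be the viscosity solution, in the sense recalled in Section~\ref{sec:viscosity}, of
\begin{equation}\label{eq:HJ}
 \partial_tf^\nu-\int_0^1\xi\bigl(\partial_qf^\nu(s)\bigr)\dd s=0,\qquad f^\nu(0,\cdot)=\varphi^\nu.
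\end{equation}
The relative entropy $\Ent(\nu\mid\mu)$ is $\int\log(\mathrm d\nu/\mathrm d\mu)\dd\nu$ if $\nu\ll\mu$, and $+\infty$ otherwise.

\begin{theorem}[Chen, Ho and Issa {\cite[Theorem 1.1]{CHI}}]\label{thm:main}
For all $(t,q)\in\R_+\times\cQ_2$,
\begin{equation}\label{eq:main}
 \lim_{N\to\infty}\F_{N,\mu^{\otimes N}}(t,q)=\min_{\nu\in\cP(\supp\mu)}\bigl\{\Ent(\nu\mid\mu)+f^\nu(t,q)\bigr\},
\end{equation}
and a minimizer exists. For all finite $T$ and $Q$, the convergence is uniform over $t\le T$ and $|q|_{L^\infty}\le Q$.
\end{theorem}

Our contribution is a simpler proof of this statement.

\subsection*{Background and related works}
For convex $\xi$, the limit is given by the Parisi formula \cite{Guerra,Talagrand,PanBook,PanVec}. Mourrat proposed to describe general models by a Hamilton--Jacobi equation and proved one bound \cite{M22,M21,M23}. Chen and Mourrat \cite{CM} showed that the limit, if it exists, is a critical value of an explicit functional. Non-convex multi-species models were solved in \cite{CIM} for centered Ising spins and in \cite{CMsph} for spherical spins.

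Theorem~\ref{thm:main} rests on an observation of Aronow and Lopatto \cite{AL}. Conditionally on a sampled configuration, the Gaussian variables of the model have a strongly log-concave law, and a transitive symmetry allows one to remove the conditioning. Ho \cite{Ho} combined this with permutations of the sites to prove that the free energy converges. Chen, Ho and Issa \cite{CHI} fixed the empirical measure of the spins, showed that the constrained free energy nearly solves \eqref{eq:HJ}, and minimized over the constraint. Boursier and Mourrat \cite{BM} used a similar scheme for multi-species Ising models with external fields. We keep both the observation of \cite{AL} and the scheme of \cite{CHI,BM}. See also \cite{ChenSph,EK} for related recent work.

The arguments in \cite{AL,Ho,CHI,BM} use a Parisi equation in dimension of order $N$ and the associated diffusion. In \cite{CHI}, the only proof of Theorem~\ref{thm:main} that we know, the Brascamp--Lieb inequality is applied on path space, with its inverse-Hessian weight, to a time average of a nonlinear function of that diffusion. A concentration estimate for cascades of finite depth, for multi-species $\pm1$ spins with spin-flip symmetry, appears in \cite[Section 5.2]{Interp}. We therefore claim no novelty for working at finite depth as such.

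\subsection*{Proof strategy and organization}
Section~\ref{sec:enriched} recalls the recursion that computes the free energy of a path with $K$ steps, and proves two standard estimates.

The main simplification is in Section~\ref{sec:orbit}. Restrict the model to the rearrangements of one configuration. Let $z_k$ be the Gaussian field at level $k$, and let $S_k$ be the conditional mean overlap of two replicas that share the first $k$ levels. We consider a normalized version $Y_k$ of $z_k\sigma^\T$. Given $\sigma$, it is \emph{linear} in the field, so log-concavity and symmetry give $\Var(Y_k)=O(1/N)$ at once. One integration by parts gives
\[
 \bE_kS_{k+1}=K\,\bE_k[Y_{k+2}-Y_{k+1}],
\]
where $\bE_k$ conditions on the first $k$ levels. Hence $\bE_kS_{k+1}$ concentrates. It exceeds $S_k$ by a positive semidefinite matrix, and the mean traces of these matrices add up to at most $1$. Together with a short bound on thermal fluctuations, this gives the Hamilton--Jacobi equation with an error $O(1/K)$ as $N\to\infty$. Deducing information on overlaps from the concentration of a term of the Hamiltonian is in the spirit of Ghirlanda and Guerra \cite{GG}. Here it replaces the Parisi equation, the diffusion, Girsanov's theorem, the weighted inequality on path space and the time averaging.

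In Section~\ref{sec:laplace} we pass to a subsequential limit and apply Sanov's theorem to an arbitrary spin distribution. This gives both the minimization in \eqref{eq:main} and the initial condition, with no separate treatment of finitely supported $\mu$. In Section~\ref{sec:limit} we identify the limit by using the free energy itself as a test function. This avoids doubling of variables and estimates on the speed of propagation. We do not recover the error estimate for smooth paths in \cite[Proposition 3.1]{CHI}, which the theorem does not require.

No result of \cite{CHI,AL,Ho,BM} is used. Apart from textbook tools, we quote the two basic properties \eqref{eq:lip} and \eqref{eq:rep} of the enriched free energy, the variance bound \eqref{eq:BL}, Sanov's theorem \eqref{eq:sanov}, and the facts in Section~\ref{sec:viscosity} that underlie the definition of $f^\nu$.

\section{Enriched models and two comparison estimates}\label{sec:enriched}

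Let $M_0$, $M_1$ and $M_2$ be the suprema of $|\xi|$, $|\nabla\xi|$ and $\|\nabla^2\xi\|_{\mathrm{op}}$ over the unit ball of $\R^{D\times D}$. This ball contains all overlaps.

\subsection{Enriched free energies and step paths}
Let $\cR$ be the Ruelle cascade whose overlap $\alpha\wedge\alpha'$ is uniform on $[0,1]$; see \cite[Section 4]{CM}. Let $q\in\cQ_\infty$ and $q(1):=\lim_{s\uparrow1}q(s)$. Given $\cR$, let $W^q_N(\alpha)\in\R^{D\times N}$ be a centered Gaussian field whose columns are independent with covariance $q(\alpha\wedge\alpha')$. The pair $(\cR,W_N^q)$ is independent of $H_N$. For a nonzero finite measure $\lambda$ on $\B^N$, set
\[
 \F_{N,\lambda}(t,q):=-\frac1N\E\log\iint e^{\sqrt{2t}H_N(\sigma)-tN\xi(\ov_N(\sigma,\sigma))+\sqrt2W^q_N(\alpha)\cdot\sigma-q(1)\cdot\sigma\sigma^\T}\lambda(\mathrm d\sigma)\cR(\mathrm d\alpha).
\]
When $\lambda$ is the $N$-fold product of a measure on $\B$, we have
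\begin{equation}\label{eq:lip}
 |\F_{N,\lambda}(t,q)-\F_{N,\lambda}(t',q')|\le M_0|t-t'|+|q-q'|_{L^1}
\end{equation}
by \cite[Propositions 3.1 and 5.1]{CM}, and $\F_{N,\lambda}$ is extended to $\R_+\times\cQ_1$ by continuity.

For $K\ge1$, give $(S^D)^K$ the inner product $\langle a,c\rangle_K:=K^{-1}\sum_ka_k\cdot c_k$, and let $\nabla_K$ be the corresponding gradient. Put
\[
 \cQ^K:=\{a\in(S^D)^K:0\preceq a_1\preceq\dots\preceq a_K\},\qquad \xi_K(p):=\frac1K\sum_{k=1}^K\xi(p_k).
\]
We always set $a_0:=0$. The path $L_Ka$ takes the value $a_k$ on $[\frac{k-1}K,\frac kK)$, and $P_Kq\in\cQ^K$ lists the averages of $q$ over these intervals. Since $L_KP_Kq\to q$ in $L^1$, the set $\Qs:=\bigcup_KL_K(\cQ^K)$ is dense in $\cQ_1$.

For $a\in\cQ^K$, let $b_k:=\sqrt{2(a_k-a_{k-1})}$ and $\zeta_k:=k/K$. Take standard Gaussian matrices $z_1,\dots,z_K\in\R^{D\times N}$, independent of each other and of $H_N$, and define
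\begin{gather}
 \cH(\sigma):=\sqrt{2t}\,H_N(\sigma)-tN\xi\bigl(\ov_N(\sigma,\sigma)\bigr)+\sum_{k=1}^K(b_kz_k)\cdot\sigma-a_K\cdot\sigma\sigma^\T,\notag\\
 \Phi_K:=\log\int e^{\cH}\dd\lambda,\qquad
 \Phi_k:=\frac1{\zeta_k}\log\E_{z_{k+1}}e^{\zeta_k\Phi_{k+1}}\quad(1\le k<K).\label{eq:rec}
\end{gather}
The usual formula for averages over a cascade (\cite[Theorem 2.9]{PanBook} or \cite[Theorem 5.25]{DM}, together with \cite[Section 4]{CM}) reads
\begin{equation}\label{eq:rep}
 \F_{N,\lambda}(t,L_Ka)=-\frac1N\E\Phi_1.
\end{equation}
If $t=0$ and $\lambda=\rho^{\otimes N}$, each $\Phi_k$ is a sum over the columns. Thus
\begin{equation}\label{eq:tensor}
 \F_{N,\rho^{\otimes N}}(0,q)=\F_{1,\rho}(0,q),\qquad q\in\Qs.
\end{equation}

When $\lambda$ has finite support $\Sigma$, we realize $H_N(\sigma)=g\cdot\bh(\sigma)$. Here $g$ is standard Gaussian in $\R^\Sigma$, and $\bh(\sigma)$ is the column indexed by $\sigma$ of the positive semidefinite square root of $(N\xi(\ov_N(\sigma,\tau)))_{\sigma,\tau\in\Sigma}$. Then $\Phi_k$ is a function of $(g,z_1,\dots,z_k)$.

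\subsection{Changing the reference measure}
Write
\[
 d(\sigma,\tau):=\frac1N\sum_{i=1}^N|\sigma_{\cdot,i}-\tau_{\cdot,i}|,\qquad C_{t,q}:=2(tM_1+|q|_{L^\infty}).
\]
The first estimate is a routine interpolation, which also appears in \cite{Ho,CHI}.

\begin{lemma}\label{lem:coupling}
Suppose that two probability measures $\lambda,\lambda'$ on $\B^N$ have a coupling $\Pi$ under which $d(\sigma,\tau)\le\delta$ almost surely. Then $|\F_{N,\lambda}(t,q)-\F_{N,\lambda'}(t,q)|\le C_{t,q}\delta$ for all $(t,q)\in\R_+\times\cQ_\infty$.
\end{lemma}

\begin{proof}
Write both partition functions as integrals against $\Pi\otimes\cR$. Given $\cR$, each exponent is a centered Gaussian field minus half its variance. For two pairs $(\sigma,\tau)$ and $(\sigma',\tau')$ drawn from $\Pi$, we have $|\ov_N(\sigma,\sigma')-\ov_N(\tau,\tau')|\le2\delta$. So the two covariance kernels differ by at most $2NC_{t,q}\delta$. Interpolate linearly between the kernels, always subtracting half the variance. In Gaussian integration by parts the diagonal terms cancel, and the derivative of the free energy is $(2N)^{-1}$ times a two-replica average of the difference of the kernels.
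\end{proof}

The second estimate says that a bounded number of pieces is governed by the best one. Arguments of this kind appear in \cite{PanPotts} and \cite[Lemma 3.4]{Ho}.

\begin{lemma}\label{lem:union}
Let $\lambda=\lambda_1+\dots+\lambda_n$, where the $\lambda_j$ are nonzero finite measures on $\B^N$ with finite support. For $t\ge0$, $a\in\cQ^K$ and $q=L_Ka$,
\[
 0\le\min_j\F_{N,\lambda_j}(t,q)-\F_{N,\lambda}(t,q)\le\frac{K\log n}N+\sqrt{\frac{2n(tM_0+|a_1|)}N}.
\]
\end{lemma}

\begin{proof}
The lower bound holds because $\lambda_j\le\lambda$. Let $\Phi_k^j$ be given by \eqref{eq:rec} for $\lambda_j$, with the same Gaussian variables as for $\lambda$. We have $e^{\zeta_k\Phi_k}\le\sum_je^{\zeta_k\Phi^j_k}$ for every $k$. Indeed, this is an equality for $k=K$, and it passes from $k+1$ to $k$ because $y\mapsto y^{\zeta_k/\zeta_{k+1}}$ is subadditive on $\R_+$. Taking $k=1$ gives
\[
 \E\Phi_1-K\log n\le\E\max_j\Phi_1^j\le\max_j\E\Phi_1^j+\Bigl(\sum_j\Var\Phi_1^j\Bigr)^{1/2}.
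\]
Each $\cH(\sigma)$ is Lipschitz in $(g,z_1)$ with squared constant at most $2N(tM_0+|a_1|)$, and the recursion preserves this property. The Gaussian Poincar\'e inequality bounds each variance by this number.
\end{proof}

\section{An approximate Hamilton--Jacobi equation on a permutation orbit}\label{sec:orbit}

For $x\in\B^N$, let $\lambda_x$ be the uniform probability measure on the finite set $\Sigma$ of configurations obtained by permuting the columns of $x$. The interior of $\cQ^K$ is the set where all $b_k$ are invertible, and there we put
\begin{equation}\label{eq:beta}
 \beta(a):=\sum_{k=1}^K|b_k^{-1}|^2=\frac12\sum_{k=1}^K\tr\bigl[(a_k-a_{k-1})^{-1}\bigr].
\end{equation}

\begin{proposition}\label{prop:residual}
Let $N,K\ge1$ and $x\in\B^N$. The function $V(t,a):=\F_{N,\lambda_x}(t,L_Ka)$ is continuous on $\R_+\times\cQ^K$ and $C^1$ on $(0,\infty)\times\inte\cQ^K$. On the latter set, $|\partial_tV|\le M_0$, the gradient $\nabla_KV$ lies in $\cQ^K$ and has components of norm at most $1$, and
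\begin{equation}\label{eq:residual}
 |\partial_tV-\xi_K(\nabla_KV)|\le M_2\Bigl(\frac2K+\frac{3K^2\beta(a)}N\Bigr).
\end{equation}
\end{proposition}

In the rest of this section, $\lambda=\lambda_x$, $t>0$ and $a\in\inte\cQ^K$. For a random matrix $A$, we write $\Var(A)$ for the sum of the variances of its entries.

\subsection{The tilted law and derivative identities}
Let $\omega:=(g,z_1,\dots,z_K)$, with standard Gaussian law $\Gamma$, and put $\Phi_{K+1}:=\cH(\sigma)$. For $1\le k\le K$, let $\cG_k$ be generated by $(g,z_1,\dots,z_k)$. Let $\cG_0$ be trivial and let $\cG_{K+1}$ be generated by $(\omega,\sigma)$.

We define a law $\bP$ for $(\omega,\sigma)$ one level at a time. The pair $(g,z_1)$ is standard Gaussian. Given $\cG_k$, the next variable has density $e^{\zeta_k(\Phi_{k+1}-\Phi_k)}$. For $k<K$ this variable is $z_{k+1}$ and the reference law is standard Gaussian; for $k=K$ it is $\sigma$ and the reference law is $\lambda_x$. The product of these densities gives
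\begin{equation}\label{eq:density}
 \bP(\mathrm d\omega,\mathrm d\sigma)=\exp\Bigl(\cH(\sigma)-\frac1K\sum_{k=1}^K\Phi_k\Bigr)\Gamma(\mathrm d\omega)\lambda_x(\mathrm d\sigma).
\end{equation}
From now on in this section, $\bE$ and $\Var$ refer to $\bP$, and a subscript $k$ indicates conditioning on $\cG_k$.

\begin{lemma}\label{lem:diff}
Let $1\le k\le K$. If $\partial$ is a directional derivative in $(t,a,g,z_1,\dots,z_k)$, then
\begin{equation}\label{eq:first}
 \partial\Phi_k=\bE_k\,\partial\cH(\sigma).
\end{equation}
If $\partial$ involves only $(g,z_1,\dots,z_k)$, then
\begin{equation}\label{eq:second}
 \partial^2\Phi_k\ge\zeta_k\Var_k\bigl(\partial\cH(\sigma)\bigr).
\end{equation}
In particular, $\Phi_k$ is convex in $\omega$.
\end{lemma}

\begin{proof}
Differentiating \eqref{eq:rec} gives
\[
 \partial\Phi_k=\bE_k\,\partial\Phi_{k+1},\qquad
 \partial^2\Phi_k=\bE_k\,\partial^2\Phi_{k+1}+\zeta_k\Var_k(\partial\Phi_{k+1}).
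\]
Iterating the first identity proves \eqref{eq:first}. Since $\cH(\sigma)$ is affine in $\omega$, the second gives \eqref{eq:second} for $k=K$. If \eqref{eq:second} holds for $k+1$, then $\zeta_{k+1}\ge\zeta_k$ yields
\[
 \partial^2\Phi_k\ge\zeta_k\bigl(\bE_k\Var_{k+1}(\partial\cH)+\Var_k(\bE_{k+1}\partial\cH)\bigr)=\zeta_k\Var_k(\partial\cH).
\]
As $\Sigma$ is finite, the same induction shows that the first two derivatives of $\Phi_k$ in $\omega$ are bounded and continuous. Its first derivatives in $(t,a)$ are continuous and grow at most linearly in $\omega$, locally uniformly in $(t,a)$. This justifies the differentiations here and the integrations by parts below.
\end{proof}

For $1\le k\le K+1$, define
\[
 m_k:=\bE_k\sigma,\qquad S_k:=\frac1Nm_km_k^\T,\qquad p_k:=\bE S_k.
\]
Then $S_k\succeq0$ and $\tr S_k\le1$. The matrix $S_{K+1}=N^{-1}xx^\T$ is deterministic. Since $(m_k)$ is a martingale, for $k\le K$ we have
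\begin{equation}\label{eq:Delta}
 \Delta_k:=\bE_kS_{k+1}-S_k=\frac1N\bE_k\bigl[(m_{k+1}-m_k)(m_{k+1}-m_k)^\T\bigr]\succeq0,
 \qquad\sum_{k=1}^K\bE\tr\Delta_k\le1.
\end{equation}
For $k\le K$, let $R_k:=\ov_N(\sigma,\sigma')$, where $\sigma'$ is a conditionally independent copy of $\sigma$ given $\cG_k$. Thus $\bE_kR_k=S_k$. Finally, our linear observables are
\[
 Y_k:=\frac1Nb_k^{-1}z_k\sigma^\T\quad(1\le k\le K),\qquad Y_{K+1}:=S_{K+1}.
\]
The formulas \eqref{eq:derivatives} below are a form of Guerra's computation \cite{Guerra}. We also keep the conditional identity \eqref{eq:Y} behind them.

\begin{lemma}\label{lem:ibp}
For $1\le k\le K+1$,
\begin{equation}\label{eq:Y}
 \bE_{k-1}Y_k=S_{K+1}-\frac1K\sum_{j=k}^K\bE_{k-1}S_j.
\end{equation}
Moreover,
\begin{equation}\label{eq:derivatives}
 \partial_tV=\frac1K\sum_{k=1}^K\bE\,\xi(R_k),\qquad\nabla_KV=(p_1,\dots,p_K).
\end{equation}
\end{lemma}

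\begin{proof}
The case $k=K+1$ of \eqref{eq:Y} is the definition. For $k\le K$, by \eqref{eq:first}, the gradient in $z_k$ of the exponent in \eqref{eq:density} is $b_k(\sigma-K^{-1}\sum_{j=k}^Km_j)$. Gaussian integration by parts in $z_k$, with $\sigma$ and all other variables fixed, gives
\[
 \bE_{k-1}[z_k\sigma^\T]=b_k\,\bE_{k-1}\Bigl[\sigma\sigma^\T-\frac1K\sum_{j=k}^Km_j\sigma^\T\Bigr].
\]
Since $\bE_j[m_j\sigma^\T]=NS_j$, this is \eqref{eq:Y}. The same computation in $g$ gives
\[
 \frac1{\sqrt{2t}}\bE[g\cdot\bh(\sigma)]=\bE|\bh(\sigma)|^2-\frac1K\sum_{k=1}^K\bE|\bE_k\bh(\sigma)|^2
 =N\xi(S_{K+1})-\frac NK\sum_{k=1}^K\bE\,\xi(R_k).
\]
By \eqref{eq:rep} and \eqref{eq:first}, we have $\partial V=-N^{-1}\bE\,\partial\cH(\sigma)$ for every derivative in $(t,a)$. The formula for $\partial_tV$ follows.

Now let $\partial$ be the derivative in $a$ in a direction $c$, with $c_0:=0$. Then $(\partial b_k)b_k+b_k\partial b_k=2(c_k-c_{k-1})$. The matrix $\bE Y_k$ is symmetric by \eqref{eq:Y}, so
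\[
 \frac1N\bE\bigl[((\partial b_k)z_k)\cdot\sigma\bigr]=\tr\bigl((\partial b_k)b_k\,\bE Y_k\bigr)=(c_k-c_{k-1})\cdot\bE Y_k.
\]
Therefore
\[
 \partial V=c_K\cdot S_{K+1}-\sum_{k=1}^K(c_k-c_{k-1})\cdot\Bigl(S_{K+1}-\frac1K\sum_{j=k}^Kp_j\Bigr)=\frac1K\sum_{j=1}^Kc_j\cdot p_j.\qedhere
\]
\end{proof}

\subsection{Fluctuations of the overlap and proof of Proposition~\ref{prop:residual}}
We bound the two terms in
\begin{equation}\label{eq:split}
 \Var(R_k)=\Var(S_k)+\bE|R_k-S_k|^2.
\end{equation}
We need only the simplest case of the Brascamp--Lieb inequality \cite[Theorem 4.1]{BL}. If a random vector $\omega$ has density $e^{-U}$ with respect to a standard Gaussian law, where $U$ is convex and $C^2$, then
\begin{equation}\label{eq:BL}
 \Var(y\cdot\omega)\le|y|^2\qquad\text{for every vector }y.
\end{equation}
To sum over matrix entries, let $(e_r)$ be the standard basis of $\R^D$. For $A,\tau\in\R^{D\times N}$,
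\begin{equation}\label{eq:entries}
 (A\tau^\T)_{rr'}=A\cdot(e_re_{r'}^\T\tau),\qquad\sum_{r,r'=1}^D|b_k^{-1}e_re_{r'}^\T\tau|^2=|b_k^{-1}|^2|\tau|^2.
\end{equation}

\begin{lemma}\label{lem:mean}
For $1\le k\le K$, we have $\Var(S_k)\le2\,\bE\tr\Delta_k+4K^2\beta(a)/N$.
\end{lemma}

\begin{proof}
\emph{Step 1: The linear observables concentrate.} Let $1\le j\le K$. By \eqref{eq:density} and the convexity in Lemma~\ref{lem:diff}, the bound \eqref{eq:BL} applies to the law of $\omega$ given $\sigma$. With \eqref{eq:entries} and $|\sigma|^2\le N$, it gives $\Var(Y_j\mid\sigma)\le|b_j^{-1}|^2/N$.

A permutation of the sites acts on the columns of $\sigma,z_1,\dots,z_K$. It also permutes $\Sigma$, and hence the coordinates of $g$. This last action commutes with the covariance matrix of $H_N$, and so with its square root. The simultaneous action on $(\omega,\sigma)$ therefore preserves $\cH(\sigma)$, as well as $\Gamma$, $\lambda_x$ and $Y_j$. It follows that it preserves $\Phi_1,\dots,\Phi_K$ and $\bP$. Since the action on $\Sigma$ is transitive, $\bE[Y_j\mid\sigma]$ is constant. Hence
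\begin{equation}\label{eq:varY}
 \Var(Y_j)\le|b_j^{-1}|^2/N.
\end{equation}

\emph{Step 2: From the linear observables to $S_k$.} For $k<K$, apply \eqref{eq:Y} with indices $k+1$ and $k+2$, condition on $\cG_k$, and subtract. This gives
\[
 \bE_kS_{k+1}=K\,\bE_k[Y_{k+2}-Y_{k+1}].
\]
Conditional expectation does not increase variance, and $Y_{K+1}$ is constant. So \eqref{eq:varY} implies
\[
 \Var(\bE_kS_{k+1})\le2K^2\beta(a)/N.
\]
This also holds for $k=K$, when the left side vanishes. Since $\Delta_k\succeq0$ and $\tr\Delta_k\le1$, we have $|\Delta_k|^2\le\tr\Delta_k$, and thus $\Var(\Delta_k)\le\bE\tr\Delta_k$. The lemma follows from $S_k=\bE_kS_{k+1}-\Delta_k$.
\end{proof}

The next proof shows that revealing one more level leaves $\sigma$ with a bounded mean variance in every fixed direction. This is analogous to the covariance bound in stochastic localization \cite{Eldan,EM}.

\begin{lemma}\label{lem:thermal}
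For $1\le k\le K$, we have $\bE|R_k-S_k|^2\le2\,\bE\tr\Delta_k+2K^2\beta(a)/N$.
\end{lemma}

\begin{proof}
Suppose first that $k<K$. Given $\cG_k$, the Lebesgue density of $z_{k+1}$ is proportional to $e^{-U}$, with $U:=\frac12|z_{k+1}|^2-\zeta_k\Phi_{k+1}$. Let $y\in\R^{D\times N}$, and let $\partial$ be the derivative in $z_{k+1}$ in the direction $b_{k+1}^{-1}y$, so that $\partial\cH(\sigma)=y\cdot\sigma$. Integration by parts and \eqref{eq:second} give
\[
 0\le\bE_k(\partial U)^2=\bE_k\,\partial^2U\le|b_{k+1}^{-1}y|^2-\zeta_k\zeta_{k+1}\,\bE_k\bigl(y\cdot(\sigma-m_{k+1})\bigr)^2.
\]
Use $\zeta_k\zeta_{k+1}\ge K^{-2}$ and sum over entries with \eqref{eq:entries}. For every $\tau$ with $|\tau|^2\le N$, we get
\[
 \bE_k|(\sigma-m_{k+1})\tau^\T|^2\le K^2\beta(a)N.
\]
This bound is trivial for $k=K$, because $m_{K+1}=\sigma$. By \eqref{eq:Delta}, we also have $\bE_k|(m_{k+1}-m_k)\tau^\T|^2\le N^2\tr\Delta_k$. Martingale increments are orthogonal, so
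\begin{equation}\label{eq:onereplica}
 N^{-2}\,\bE_k|(\sigma-m_k)\tau^\T|^2\le\tr\Delta_k+K^2\beta(a)/N.
\end{equation}
Now write
\[
 N(R_k-S_k)=(\sigma-m_k)(\sigma')^\T+m_k(\sigma'-m_k)^\T.
\]
Given $\cG_k$, the two replicas are independent and the two terms are orthogonal in $L^2$. Apply \eqref{eq:onereplica} to the first term with $\tau=\sigma'$, and to the transpose of the second with $\tau=m_k$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:residual}]
Continuity up to the boundary follows from \eqref{eq:rec} and \eqref{eq:rep} by dominated convergence, and the $C^1$ property from the proof of Lemma~\ref{lem:diff}. The assertions on $\partial_tV$ and $\nabla_KV$ follow from \eqref{eq:derivatives}, \eqref{eq:Delta} and $|p_k|\le\tr p_k\le1$. Since $\bE R_k=p_k$, Taylor's formula, \eqref{eq:split} and Lemmas~\ref{lem:mean} and~\ref{lem:thermal} give
\[
 |\partial_tV-\xi_K(\nabla_KV)|\le\frac{M_2}{2K}\sum_{k=1}^K\Var(R_k)
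 \le\frac{M_2}{2K}\sum_{k=1}^K\Bigl(4\,\bE\tr\Delta_k+\frac{6K^2\beta(a)}N\Bigr).
\]
The bound on the sum in \eqref{eq:Delta} yields \eqref{eq:residual}.
\end{proof}

\section{A Laplace principle and the initial condition}\label{sec:laplace}

\subsection{Subsequential limits}
Equip $\cP(\B)$ with the Wasserstein distance $W_1$, which makes it compact and induces the weak topology. Write $\widehat\sigma:=N^{-1}\sum_i\delta_{\sigma_{\cdot,i}}$. For each $N$ and $\nu\in\cP(\B)$, choose $x=x_N^\nu\in\B^N$ minimizing $W_1(\widehat x,\nu)$, and put
\[
 \lambda_N^\nu:=\lambda_{x_N^\nu},\qquad\F_N^\nu:=\F_{N,\lambda_N^\nu},\qquad\varepsilon_N:=\sup_\nu W_1(\widehat x_N^\nu,\nu).
\]
Moving $\nu$ to a finite net of $\B$ and rounding the masses shows that $\varepsilon_N\to0$.

\begin{lemma}\label{lem:match}
Let $\lambda$ be a probability measure on $\B^N$ that is invariant under permutations of the sites, and suppose that $W_1(\widehat\sigma,\nu)\le\delta$ for $\lambda$-almost every $\sigma$. Then $\lambda$ and $\lambda_N^\nu$ have a coupling under which $d(\sigma,\tau)\le\delta+\varepsilon_N$ almost surely.
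\end{lemma}

\begin{proof}
Draw $\sigma$ from $\lambda$. By Birkhoff's theorem on doubly stochastic matrices, some rearrangement $\tau$ of $x_N^\nu$ satisfies $d(\sigma,\tau)=W_1(\widehat\sigma,\widehat x_N^\nu)$. Take the first one in a fixed order, and apply one independent uniform permutation to both $\sigma$ and $\tau$.
\end{proof}

Lemmas~\ref{lem:match} and~\ref{lem:coupling} give
\[
 |\F_N^\nu(t,q)-\F_N^{\nu'}(t,q)|\le C_{t,q}\bigl(W_1(\nu,\nu')+2\varepsilon_N\bigr).
\]
Any two paths in $\Qs$ have a common grid. So the derivative bounds in Proposition~\ref{prop:residual} show that $\F_N^\nu$ satisfies \eqref{eq:lip} on $\R_+\times\Qs$. Also $\F_N^\nu(0,0)=0$. By diagonal extraction on a countable dense set, every sequence of integers tending to infinity has a subsequence along which
\begin{equation}\label{eq:u}
 u^\nu(t,q):=\lim_N\F_N^\nu(t,q)
\end{equation}
exists for all $(\nu,t,q)\in\cP(\B)\times\R_+\times\Qs$. \emph{Until the proof of Theorem~\ref{thm:main}, all limits in $N$ are taken along one such subsequence.}

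Each $u^\nu$ satisfies \eqref{eq:lip} and extends by continuity to $\R_+\times\cQ_1$. The map $\nu\mapsto u^\nu(t,q)$ is $C_{t,q}$-Lipschitz for $q\in\Qs$. By uniform approximation, it is continuous for every $q\in\cQ_1$.

\subsection{The Laplace principle}
Sanov's theorem and Varadhan's lemma \cite[Theorems 6.2.10 and 4.3.1]{DZ} state that, for $\rho\in\cP(\B)$ and continuous $G:\cP(\B)\to\R$,
\begin{equation}\label{eq:sanov}
 \lim_{N\to\infty}-\frac1N\log\int e^{-NG(\widehat\sigma)}\rho^{\otimes N}(\mathrm d\sigma)=\min_{\nu\in\cP(\B)}\{\Ent(\nu\mid\rho)+G(\nu)\}.
\end{equation}
The minimum exists because the entropy is lower semicontinuous and $\cP(\B)$ is compact.

\begin{proposition}\label{prop:laplace}
For every $\rho\in\cP(\B)$ and $(t,q)\in\R_+\times\cQ_1$,
\[
 \lim_N\F_{N,\rho^{\otimes N}}(t,q)=\min_{\nu\in\cP(\B)}\{\Ent(\nu\mid\rho)+u^\nu(t,q)\}.
\]
\end{proposition}

\begin{proof}
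By \eqref{eq:lip} we may assume that $q\in\Qs$. Put $G(\nu):=u^\nu(t,q)$ and fix $\delta>0$. Partition $\cP(\B)$ into nonempty Borel sets $A_1,\dots,A_n$ of diameter at most $\delta$, and pick $\nu_j\in A_j$. Let
\[
 w_j:=\rho^{\otimes N}(\widehat\sigma\in A_j),\qquad\lambda:=\sum_{j=1}^nw_j\lambda_N^{\nu_j}.
\]
For each $j$ with $w_j>0$, apply Lemma~\ref{lem:match} to $\rho^{\otimes N}$ conditioned on $\{\widehat\sigma\in A_j\}$. Mixing these couplings and using Lemma~\ref{lem:coupling}, we get
\[
 |\F_{N,\rho^{\otimes N}}(t,q)-\F_{N,\lambda}(t,q)|\le C_{t,q}(\delta+\varepsilon_N).
\]
Since $n$ does not depend on $N$, Lemma~\ref{lem:union} and \eqref{eq:u} give
\[
 \F_{N,\lambda}(t,q)=\min_{j:\,w_j>0}\Bigl\{G(\nu_j)-\frac1N\log w_j\Bigr\}+o(1)=-\frac1N\log\sum_{j=1}^nw_je^{-NG(\nu_j)}+o(1).
\]
The last logarithmic term is within $C_{t,q}\delta$ of $-N^{-1}\log\int e^{-NG(\widehat\sigma)}\rho^{\otimes N}(\mathrm d\sigma)$. Apply \eqref{eq:sanov} and let $\delta\downarrow0$.
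\end{proof}

\subsection{The initial condition}
At $t=0$ the Laplace principle can be inverted. As in the G\"artner--Ellis theorem and in \cite[Section 4]{CHI}, the reason is differentiability in the tilt.

\begin{proposition}\label{prop:initial}
For every $\nu\in\cP(\B)$ and $q\in\Qs$, we have $u^\nu(0,q)=\varphi^\nu(q)$.
\end{proposition}

\begin{proof}
Let $h$ be bounded and Borel, and apply Proposition~\ref{prop:laplace} and \eqref{eq:tensor} to the probability measure proportional to $e^h\nu$. The normalizing constant cancels, leaving
\begin{equation}\label{eq:dual}
 \psi_{\nu,h}(q)=\min_{\nu'\in\cP(\B)}\Bigl\{\Ent(\nu'\mid\nu)-\int h\dd\nu'+u^{\nu'}(0,q)\Bigr\}.
\end{equation}
The choice $\nu'=\nu$ shows that $\varphi^\nu(q)\le u^\nu(0,q)$.

For the converse, fix $\delta>0$. Take disjoint Borel sets $B_1,\dots,B_n\subseteq\B$ of diameter at most $\delta$, with $\nu(B_j)>0$ and $\sum_j\nu(B_j)=1$. Let $\mathcal V$ be the finite-dimensional space of functions $h=\sum_jh_j\1_{B_j}$ with $\int h\dd\nu=0$. The map $h\mapsto\psi_{\nu,h}(q)$ is differentiable on $\mathcal V$ by dominated convergence, since the derivatives of the log-partition function in the $h_j$ lie in $[0,1]$. Taking $\nu'=\nu(\cdot\mid B_j)$ in \eqref{eq:dual} gives $\psi_{\nu,h}(q)\le C-\max_jh_j$, with $C$ independent of $h$. This tends to $-\infty$ as $h\to\infty$ in $\mathcal V$. Hence the map has a maximizer $h\in\mathcal V$.

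Let $\nu'$ attain the minimum in \eqref{eq:dual} for this $h$; in particular $\nu'\ll\nu$. For $v\in\mathcal V$ and $y\in\R$, \eqref{eq:dual} gives
\[
 \psi_{\nu,h+yv}(q)\le\psi_{\nu,h}(q)-y\int v\dd\nu'.
\]
The two sides agree at $y=0$, where the left side has derivative zero. So $\int v\dd\nu'=0$ for all $v\in\mathcal V$. With $v=\1_{B_j}-\nu(B_j)\sum_i\1_{B_i}$, we find $\nu'(B_j)=\nu(B_j)$ for every $j$, and therefore $W_1(\nu,\nu')\le\delta$. With $v=h$, we obtain
\[
 \varphi^\nu(q)\ge\psi_{\nu,h}(q)=\Ent(\nu'\mid\nu)+u^{\nu'}(0,q)\ge u^\nu(0,q)-C_{0,q}\delta.
\]
Let $\delta\downarrow0$.
\end{proof}

\section{Identification of the limit}\label{sec:limit}

\subsection{Viscosity solutions}\label{sec:viscosity}
We use the same definition of $f^\nu$ as \cite{CHI}, which comes from Chen and Xia \cite{CX}. Let $(\cQ^K)^*$ be the dual cone of $\cQ^K$ for $\langle\cdot,\cdot\rangle_K$. Call a function $w$ on $\cQ^K$ \emph{monotone} if $w(a)\ge w(a')$ whenever $a-a'\in(\cQ^K)^*$. A continuous function $f$ on $\R_+\times\cQ^K$ is a \emph{viscosity solution} of
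\begin{equation}\label{eq:HJK}
 \partial_tf-\xi_K(\nabla_Kf)=0\qquad\text{on }(0,\infty)\times\inte\cQ^K
\end{equation}
if, for each sign $s\in\{-1,1\}$ and each $C^1$ function $\phi$,
\begin{equation}\label{eq:visc}
 s\bigl(\partial_t\phi-\xi_K(\nabla_K\phi)\bigr)\le0
\end{equation}
at every local maximum of $s(f-\phi)$ in $(0,\infty)\times\inte\cQ^K$.

We take the following facts from \cite[Theorem 2.2, and Theorem 4.7 with its proof]{CX}. Because $\xi$ is a covariance function, $\xi_K$ is monotone on $\cQ^K$. For each Lipschitz monotone initial condition, \eqref{eq:HJK} has a unique viscosity solution that is Lipschitz and is monotone in $a$.

The function $\varphi^\nu\circ L_K$ is Lipschitz and monotone, by Propositions~\ref{prop:residual} and~\ref{prop:initial}. Let $f^{\nu,K}$ be the solution that starts from it. The solution of \eqref{eq:HJ} is
\begin{equation}\label{eq:deff}
 f^\nu(t,q):=\lim_{K\to\infty}f^{\nu,K}(t,P_Kq),\qquad(t,q)\in\R_+\times\cQ_2.
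\end{equation}
The existence of this limit will also follow from our argument.

We need one elementary consequence of monotonicity. At a local maximum as in \eqref{eq:visc}, one-sided difference quotients show that the norm of $\nabla_K\phi$ is at most the Lipschitz constant of $f$. If $f$ is monotone in $a$, they also show that $\nabla_K\phi$ pairs nonnegatively with $(\cQ^K)^*$, so that $\nabla_K\phi\in(\cQ^K)^{**}=\cQ^K$. For the same reason, $\nabla_K\xi_K(p)\in\cQ^K$ for $p\in\inte\cQ^K$, and then by continuity for all $p\in\cQ^K$.

\subsection{Comparison and proof of Theorem~\ref{thm:main}}
As in \cite[Appendix A]{CHI}, we use the function $\beta$ to stay away from the boundary of the cone.

\begin{proposition}\label{prop:compare}
For every $\nu\in\cP(\B)$, $K\ge1$ and $(t,a)\in\R_+\times\cQ^K$,
\[
 |f^{\nu,K}(t,a)-u^\nu(t,L_Ka)|\le2M_2t/K.
\]
\end{proposition}

\begin{proof}
Write $f:=f^{\nu,K}$, $v(t,a):=u^\nu(t,L_Ka)$, $V_N(t,a):=\F_N^\nu(t,L_Ka)$ and $\gamma:=2M_2/K$. The $V_N$ are uniformly Lipschitz, so they converge to $v$ locally uniformly. The functions $f$ and $v$ are Lipschitz and agree at $t=0$ by Proposition~\ref{prop:initial}. Hence $|f-v|\le Ct$ for some $C$.

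Suppose that the claim fails. By continuity, there are a sign $s$ and a $T>0$ such that $s(f-v)>\gamma t$ somewhere in $O:=(0,T)\times\inte\cQ^K$. On $O$, define
\[
 \chi(t,a):=\gamma t+\frac\theta{T-t}+\kappa\bigl(\beta(a)+\tr a_K\bigr),\qquad\Psi:=s(f-v)-\chi.
\]
Fix $\theta>0$ so small that $\sup\Psi>0$ for all small $\kappa>0$, and take such a $\kappa$. On $\{\Psi\ge0\}$ we have $\chi\le Ct$. This keeps $t$ away from $0$ and $T$, and it bounds $\beta(a)$ and $\tr a_K$. So $\{\Psi\ge0\}$ is a compact subset of $O$.

Put $\phi:=V_N+s\chi$. Then $s(f-\phi)$ converges to $\Psi$ uniformly on this compact set. For large $N$, its maximum there is attained in the open set $\{\Psi>0\}$, and is thus a local maximum. At that point, write $p:=\nabla_KV_N$ and $p':=\nabla_K\phi$. By \eqref{eq:visc} and \eqref{eq:residual},
\begin{equation}\label{eq:contact}
 \gamma+\frac\theta{T^2}\le\partial_t\chi\le s\bigl(\xi_K(p')-\partial_tV_N\bigr)
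 \le s\bigl(\xi_K(p')-\xi_K(p)\bigr)+\gamma+\frac{3M_2K^2\beta(a)}N.
\end{equation}
Both $p$ and $p'$ lie in $\cQ^K$ and are bounded independently of $N$ and $\kappa$. By the mean value theorem, $\xi_K(p')-\xi_K(p)=\langle c,p'-p\rangle_K$, where $c$ is the value of $\nabla_K\xi_K$ at a point of the segment $[p,p']$. So $c\in\cQ^K$, and $\tr c_K\le C'$ with $C'$ independent of $N$ and $\kappa$. Since $s(p'-p)=\nabla_K\chi$, differentiating \eqref{eq:beta} gives
\[
 s\bigl(\xi_K(p')-\xi_K(p)\bigr)=\kappa\tr c_K-\frac\kappa2\sum_{k=1}^K\tr\bigl[(a_k-a_{k-1})^{-2}(c_k-c_{k-1})\bigr]\le C'\kappa.
\]
Insert this in \eqref{eq:contact} and let $N\to\infty$, using $\beta(a)\le CT/\kappa$. We obtain $\theta/T^2\le C'\kappa$, which is false for small $\kappa$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $q\in\cQ_2$. Apply Proposition~\ref{prop:compare} with $a=P_Kq$ and let $K\to\infty$. Since $u^\nu$ is continuous for the $L^1$ norm, the limit in \eqref{eq:deff} exists and $f^\nu(t,q)=u^\nu(t,q)$.

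The entropy $\Ent(\nu\mid\mu)$ is infinite unless $\nu\in\cP(\supp\mu)$. Proposition~\ref{prop:laplace} with $\rho=\mu$ therefore gives \eqref{eq:main} along the chosen subsequence, with the minimum attained. The right side of \eqref{eq:main} does not depend on that subsequence, which was extracted from an arbitrary sequence. So the full sequence converges.

It remains to prove uniformity. For $q\in\cQ_\infty$ and $r\le r'$, we have $|q(r')-q(r)|\le\tr q(r')-\tr q(r)$. Summing over the $K$ intervals, we find that $|q|_{L^\infty}\le Q$ implies
\[
 |q-L_KP_Kq|_{L^1}\le\frac{\tr q(1)}K\le\frac{\sqrt D\,Q}K.
\]
Hence $[0,T]\times\{q\in\cQ_\infty:|q|_{L^\infty}\le Q\}$ is totally bounded in $\R\times L^1$. The functions $\F_{N,\mu^{\otimes N}}$ converge pointwise on this set and satisfy \eqref{eq:lip}, so they converge uniformly on it.
\end{proof}

\begin{thebibliography}{99}\small

\bibitem{AL} P.~M. Aronow and P.~Lopatto. Quantitative Parisi formulas and fluctuations in the Sherrington--Kirkpatrick model. Preprint, arXiv:2609.09103, 2026.

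\bibitem{BM} J.~Boursier and J.-C. Mourrat. Free energy of non-convex multi-species Ising spin glasses with external fields. Preprint, arXiv:2610.18350, 2026.

\bibitem{BL} H.~J. Brascamp and E.~H. Lieb. On extensions of the Brunn--Minkowski and Pr\'ekopa--Leindler theorems, including inequalities for log concave functions, and with an application to the diffusion equation. \emph{J. Funct. Anal.} 22(4):366--389, 1976.

\bibitem{ChenSph} H.-B. Chen. Free energy of spherical vector spin glasses. Preprint, arXiv:2611.00710, 2026.

\bibitem{CHI} H.-B. Chen, F.-H. Ho, and V.~Issa. A formula for the free energy of non-convex vector spin glasses. Preprint, arXiv:2610.18744, 2026.

\bibitem{CIM} H.-B. Chen, V.~Issa, and J.-C. Mourrat. Free energy of non-convex multi-species spin glasses with centered Ising spins. Preprint, arXiv:2606.16636, 2026.

\bibitem{CM} H.-B. Chen and J.-C. Mourrat. On the free energy of vector spin glasses with nonconvex interactions. \emph{Probab. Math. Phys.} 6(1):1--80, 2025.

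\bibitem{CMsph} H.-B. Chen and J.-C. Mourrat. Free energy of non-convex multi-species spherical spin glasses. Preprint, arXiv:2609.32710, 2026.

\bibitem{CX} H.-B. Chen and J.~Xia. Hamilton--Jacobi equations from mean-field spin glasses. \emph{Probab. Theory Related Fields} 192(3):803--873, 2025.

\bibitem{DZ} A.~Dembo and O.~Zeitouni. \emph{Large deviations techniques and applications}. Second edition, Springer, 1998.

\bibitem{DM} T.~Dominguez and J.-C. Mourrat. \emph{Statistical mechanics of mean-field disordered systems: a Hamilton--Jacobi approach}. EMS Press, 2024.

\bibitem{EM} A.~El Alaoui and A.~Montanari. An information-theoretic view of stochastic localization. \emph{IEEE Trans. Inform. Theory} 68(11):7423--7426, 2022.

\bibitem{Eldan} R.~Eldan. Taming correlations through entropy-efficient measure decompositions with applications to mean-field approximation. \emph{Probab. Theory Related Fields} 176:737--755, 2020.

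\bibitem{EK} F.~Engler and J.~Ko. Synchronization of enriched spin glasses. Preprint, arXiv:2611.03587, 2026.

\bibitem{GG} S.~Ghirlanda and F.~Guerra. General properties of overlap probability distributions in disordered spin systems. Towards Parisi ultrametricity. \emph{J. Phys. A} 31(46):9149--9155, 1998.

\bibitem{Guerra} F.~Guerra. Broken replica symmetry bounds in the mean field spin glass model. \emph{Comm. Math. Phys.} 233(1):1--12, 2003.

\bibitem{Ho} F.-H. Ho. Convergence of the free energy of vector spin glasses with non-convex interactions. Preprint, arXiv:2609.39307, 2026.

\bibitem{Interp} \emph{Interpolation is all you need: mean-field spin-glasses beyond convexity}. Preprint, arXiv:2612.24240, 2026.

\bibitem{M21} J.-C. Mourrat. Nonconvex interactions in mean-field spin glasses. \emph{Probab. Math. Phys.} 2(2):281--339, 2021.

\bibitem{M22} J.-C. Mourrat. The Parisi formula is a Hamilton--Jacobi equation in Wasserstein space. \emph{Canad. J. Math.} 74(3):607--629, 2022.

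\bibitem{M23} J.-C. Mourrat. Free energy upper bound for mean-field vector spin glasses. \emph{Ann. Inst. Henri Poincar\'e Probab. Stat.} 59(3):1143--1182, 2023.

\bibitem{PanBook} D.~Panchenko. \emph{The Sherrington--Kirkpatrick model}. Springer, 2013.

\bibitem{PanPotts} D.~Panchenko. Free energy in the Potts spin glass. \emph{Ann. Probab.} 46(2):829--864, 2018.

\bibitem{PanVec} D.~Panchenko. Free energy in the mixed $p$-spin models with vector spins. \emph{Ann. Probab.} 46(2):865--896, 2018.

\bibitem{Talagrand} M.~Talagrand. The Parisi formula. \emph{Ann. of Math. (2)} 163(1):221--263, 2006.

\end{thebibliography}
\end{document}
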